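# The approximation threshold of worst-case Value-at-Risk in combinatorial optimization with symmetric cost uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Budgeted uncertainty sets, with a constant or a variable budget, are tractable substitutes for a stochastic objective: the Value-at-Risk at level $\epsilon$, in the worst case over independent, symmetric and bounded cost perturbations. We determine how well this objective itself can be minimized, for non-negative nominal costs and without relaxing $\epsilon$. For every fixed $\epsilon<1/2$ we identify a threshold $\rho(\epsilon)$. Every approximation ratio above it is achieved with polynomially many calls to an exact solver of the deterministic problem. Every ratio below it requires $2^{\Omega(\sqrt n)}$ calls, and is $\mathcal{NP}$-hard to achieve for some problem whose deterministic version is polynomially solvable. We prove that $1<\rho(\epsilon)\le 27/23$, and that $\rho(\epsilon)=1+\Theta(1/\ln(1/\epsilon))$ for $\epsilon\le1/4$. The latter order is attained by a single convex uncertainty set, whereas every safe budget function of the cardinality can lose a factor $\Omega(n^{1/4})$. Finally, under a mild closure condition, the problem has a polynomial-time approximation scheme if and only if the deterministic problem with two objectives has one. The positive direction needs no closure condition and covers shortest paths and spanning trees.

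*Keywords:* Combinatorial optimization; Robust optimization; Value-at-Risk; Budgeted uncertainty; Approximation algorithms.

## 1. Introduction

Consider a non-empty set $X\subset\{0,1\}^n$ and the deterministic problem

$$CO\quad\equiv\quad\min_{x\in X}c^Tx .$$

Suppose that the cost of variable $i$ is $\tilde c_i=\bar c_i+\eta_i\hat c_i$, where $\bar c$ and $\hat c$ are non-negative rational vectors. Let $\mathcal P$ be the family of all laws under which the $\eta_i$ are independent and symmetrically distributed in $[-1,1]$. Given a rational $\epsilon\in(0,1/2)$, write $\mathrm{VaR}_\epsilon(Z)=\inf\{t:P(Z>t)\le\epsilon\}$. The subject of this paper is

$$CO^{\mathrm{VaR}}\quad\equiv\quad\min_{x\in X}f(x),\qquad f(x)=\sup_{P\in\mathcal P}\mathrm{VaR}_\epsilon(\tilde c^Tx). \tag{1}$$

Thus $f(x)$ is the smallest cost that can be promised for $x$ with probability $1-\epsilon$ under the assumptions of Bertsimas and Sim (2004).

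The usual approach replaces $f$ by an upper bound. Bertsimas and Sim (2003, 2004) let at most $\Gamma$ costs deviate and solve the resulting model through $n+1$ deterministic problems. Poss (2013, 2014) observes that this is too conservative for sparse solutions and lets the budget depend on $x$:

$$CO^\gamma\quad\equiv\quad\min_{x\in X}\ \max\Big\{\sum_i(\bar c_i+\zeta_i\hat c_i)x_i:\ \zeta\in[0,1]^n,\ \sum_i\zeta_i\le\gamma(\|x\|_1)\Big\}. \tag{2}$$

For the budget functions derived from probabilistic bounds, Poss (2014) shows that (2) is a tighter upper bound on (1) than the classical model. He also shows that affine budgets still require only $n+1$ deterministic problems. This raises the question that we answer here: how much conservatism can be removed by *any* method that remains as tractable as $CO$?

Guarantees relative to the true Value-at-Risk are known in other settings. Nikolova (2010) obtains an approximation scheme from a deterministic solver when the objective is a mean plus a multiple of the standard deviation, as for Gaussian costs. Li and Deshpande (2011) and Li and Yuan (2013) handle general known distributions. They relax the probability and need a pseudo-polynomial algorithm for the exact-cost version of $CO$. De (2018) gives schemes for the stochastic knapsack problem that also relax the probability. For the family $\mathcal P$, Dzindzalieta et al. (2012) compute the worst tail when all deviations are equal, and the estimates of Montgomery-Smith (1990) give the quantiles of weighted sums of signs up to constant factors. Other safe bounds are studied by Nemirovski and Shapiro (2006), Ben-Tal et al. (2009) and Bertsimas et al. (2021). We are not aware of an earlier approximation scheme or approximation threshold for (1).

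Throughout, $z^*$ is the optimal value of (1) and $L=\ln(1/\epsilon)$. An algorithm has *ratio* $\beta$ if it returns $x\in X$ and a number $t$ with $f(x)\le t\le\beta z^*$. In particular, $P(\tilde c^Tx>t)\le\epsilon$ holds for every $P\in\mathcal P$, with no loss in the probability. Our algorithms call the deterministic solver with non-negative costs only. Our lower bounds allow arbitrary costs and require only $f(x)\le\beta z^*$.

### 1.1. Contributions and structure of the paper

Section 2 shows that every safe model (2) can be far from optimal. It then states our main tool: the small deviations of a solution can be replaced by their total variance *at the same risk level*. Section 3 describes $f$ within a factor $1+O(1/L)$ by one uncertainty set. Section 4 contains the main result, which is the exact approximation threshold $\rho(\epsilon)$ of (1). Section 5 characterizes the problems that admit an approximation scheme. Two technical proofs are deferred to the appendices. Table 1 summarizes the results.

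**Table 1.** Approximability of $CO^{\mathrm{VaR}}$, for any fixed $\delta>0$.

| Available method | Risk level | Ratio | Effort |
|---|---|---|---|
| Any safe model (2) | fixed $\epsilon<1/2$ | $\Omega(n^{1/4})$ in the worst case | – |
| $\alpha$-approximate solver for $CO$ | any $\epsilon\le1/4$ | $\alpha(1+O(1/L))$ | $O(L\log(\alpha nL))$ calls |
| Exact solver for $CO$ | fixed $\epsilon<1/2$ | $\rho(\epsilon)+\delta$ | polynomial |
| Exact solver for $CO$ | fixed $\epsilon<1/2$ | $\rho(\epsilon)-\delta$ | $2^{\Omega(\sqrt n)}$ calls needed |
| Bicriteria scheme for $CO$ | any $\epsilon\le1/4$, or fixed $\epsilon<1/2$ | $1+\delta$ | polynomial |

The results are theoretical. The absolute constants are not optimized, and the polynomials in the third and fifth rows have a large degree.

## 2. Main properties

### 2.1. The worst-case quantile

Let $r_1,r_2,\dots$ be independent uniform signs and put $S_b=\sum_ib_ir_i$. For $a\ge0$, let $Q(a)=\sup_{P\in\mathcal P}\mathrm{VaR}_\epsilon(a^T\eta)$. Then $f(x)=\bar c^Tx+Q(\hat c\circ x)$, where $\circ$ is the componentwise product.

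We often use that $t<\mathrm{VaR}_\epsilon(Z)$ if and only if $P(Z>t)>\epsilon$, and that $P(Z\ge t)>\epsilon$ implies $\mathrm{VaR}_\epsilon(Z)\ge t$. We also use the Berry–Esseen inequality with constant 1: for a sum of independent centered variables $Y_i$ with variance $\sigma^2$, the distribution function differs from that of the matching Gaussian by at most $\sum_iE|Y_i|^3/\sigma^3$. Set $\nu=(1-2\epsilon)/4$.

**Lemma 1.** *We have $Q(a)=\sup_{0\le b\le a}\mathrm{VaR}_\epsilon(S_b)$. The function $Q$ is non-decreasing, positively homogeneous and 1-Lipschitz for $\|\cdot\|_1$, and*

$$\nu\|a\|_2\le Q(a)\le\sqrt{2L}\,\|a\|_2. \tag{3}$$

*Proof.* Conditionally on $(|\eta_i|)_i$, the sum $a^T\eta$ is distributed as $S_b$ with $b_i=a_i|\eta_i|$. Conversely, every $S_b$ with $0\le b\le a$ arises from a law in $\mathcal P$. This gives the formula, and the three properties follow from it.

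The upper bound in (3) is Hoeffding's inequality. For the lower bound, let $\|a\|_2=1$. Taking $b$ with one non-zero entry shows that $Q(a)\ge\|a\|_\infty$. If $\|a\|_\infty\le\nu$, the Berry–Esseen inequality gives $P(S_a>\nu)>1/2-2\nu=\epsilon$. □

### 2.2. The cost of using a budget

Call $\gamma$ *safe* if the objective of (2) is at least $f(x)$ for all $x$, $\bar c$ and $\hat c$. Constant budgets are included. The next result rests on the familiar gap between the budgeted and the Euclidean norms (Bertsimas et al., 2004).

**Proposition 1.** *Fix $\epsilon$ and a safe $\gamma$. There are instances with $2n$ variables for which the optimal solution $x$ of $CO^\gamma$ has $f(x)=\Omega(n^{1/4})\,z^*$.*

*Proof.* Safety for $n$ unit deviations and (3) give $\gamma(n)\ge g:=\lfloor\nu\sqrt n\rfloor$. Let $X$ consist of two solutions of cardinality $n$ with disjoint supports. The first has zero nominal cost, $g$ unit deviations and no other deviation. The second has deterministic cost $g/2$. Model (2) values them at $g$ and $g/2$, so it selects the second. By (3), $z^*\le\sqrt{2Lg}$. □

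### 2.3. Replacing small deviations by their variance

Let $G$ be a standard Gaussian variable independent of the signs, and let $\bar\Phi(z)=P(G>z)$. For a vector $h\ge0$ of any dimension and a number $v\ge0$, define

$$\Psi(h,v)=\sup\{\mathrm{VaR}_\epsilon(S_b+\sqrt w\,G):\ 0\le b\le h,\ 0\le w\le v\}.$$

This function is non-negative, non-decreasing, and 1-Lipschitz in $h$ for $\|\cdot\|_1$. Since $\Psi(sh,s^2v)=s\Psi(h,v)$, it satisfies

$$\Psi(h,sv)\le\sqrt s\,\Psi(h,v)\qquad\text{for }s\ge1. \tag{4}$$

In particular, it is continuous in $v>0$.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\delta\in(0,1)$ and $\tau=c_0\delta^5/L$. If $h,g\ge0$ satisfy $\|(h,g)\|_2\le R$ and $\|g\|_\infty\le\tau R$, then*

$$\big|Q(h,g)-\Psi(h,\|g\|_2^2)\big|\le5\delta R.$$

The proof is in Appendix A. Separating a few large coefficients from a nearly Gaussian remainder is a known technique (Servedio, 2007; De, 2018). It normally causes an error in the probability, and an arbitrarily small such error can move a quantile across a gap in the distribution. We show that the ambiguity in $\mathcal P$ prevents this. If the quantile lies in such a gap, another law in $\mathcal P$ does almost as well without using the small deviations at all.

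**Corollary 1.** *Given $x$ and $\delta\in(0,1)$, one can compute $t$ with $f(x)\le t\le(1+\delta)f(x)$ in time $\exp(\mathrm{poly}(L,1/\nu,1/\delta))$ times a polynomial in the input size.*

*Proof.* Let $a=\hat c\circ x$ and $R=\|a\|_2$. Take $\tau$ from Theorem 1 for an accuracy $\delta'$. Keep the entries of $a$ that exceed $\tau R$. Replace the others by $\lceil\tau^{-2}\rceil$ equal entries with the same Euclidean norm. By Theorem 1, this changes $Q$ by at most $10\delta'R$. The new vector has dimension $d\le2\tau^{-2}+1$.

Restricting $b$ in Lemma 1 to a rational grid of mesh about $\delta'R/d$ causes a further error $O(\delta'R)$. For each grid point, the quantile is found by listing the $2^d$ sign vectors. Add the error bound to the largest quantile found. Since $R\le Q(a)/\nu$, it suffices to take for $\delta'$ a small multiple of $\nu\delta$. □

## 3. An uncertainty set for small risk levels

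In this section $\epsilon\le1/4$. For $\ell>0$, let

$$E_\ell(a)=\inf_{s>0}\ s\Big(\ell+\sum_i\ln\cosh(a_i/s)\Big).$$

By Lagrangian duality, $\bar c^Tx+E_\ell(\hat c\circ x)$ is the worst cost of $x$ over

$$\mathbf U^\ell=\Big\{\bar c+\zeta\circ\hat c:\ \zeta\in[0,1]^n,\ \sum_i\tfrac{1+\zeta_i}2\ln(1+\zeta_i)+\tfrac{1-\zeta_i}2\ln(1-\zeta_i)\le\ell\Big\}.$$

The choice $\ell=L$ is the classical Chernoff bound, also known as the Bernstein approximation or entropic Value-at-Risk (Nemirovski and Shapiro, 2006; Ben-Tal et al., 2009; Ahmadi-Javid, 2012). In the Gaussian limit it overestimates $Q$ by a factor $1+\Theta(\ln L/L)$, because of the missing factor in Hoeffding's inequality (Talagrand, 1995). That factor depends on $a$. Nevertheless, a single correction of $\ell$ works for all $a$.

**Lemma 2.** *There is an absolute constant $C_1$ such that, for all $b\ge0$ and $\ell\ge1$,*

$$P\Big(S_b>\big(1+\tfrac{10}\ell\big)E_\ell(b)\Big)\le\frac{e^{-\ell}}{2\sqrt\ell},\qquad P\Big(S_b\ge\big(1-\tfrac{C_1}\ell\big)E_\ell(b)\Big)\ge\frac{e^{-\ell}}{4\sqrt\ell}.$$

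The proof is in Appendix B.

**Theorem 2.** *Let $\epsilon\le1/4$ and $\ell=L-\frac12\ln L$. For an absolute constant $C_2$ and all $a\ge0$,*

$$(1+C_2/L)^{-1}E_\ell(a)\le Q(a)\le(1+10/\ell)\,E_\ell(a).$$

*Proof.* We have $\max(1,L/2)\le\ell\le L$ and $e^{-\ell}=\epsilon\sqrt L$. The first bound of Lemma 2 is therefore at most $\epsilon$. Since $E_\ell(b)\le E_\ell(a)$ for $b\le a$, Lemma 1 gives the upper bound.

If $\ell\ge3$, apply the second bound of Lemma 2 at level $\ell-2$. The probability is then at least $e^2\epsilon/4>\epsilon$. The definition gives $E_{\ell-2}\ge(1-2/\ell)E_\ell$. This proves the lower bound when $L$ exceeds an absolute constant. For bounded $L$, use $E_\ell(a)\le\sqrt{2\ell}\,\|a\|_2$ and (3), in which $\nu\ge1/8$. □

**Theorem 3.** *Let $\epsilon\le1/4$. For an absolute constant $C_3$, ratio $\alpha(1+C_3/L)$ is achieved for $CO^{\mathrm{VaR}}$ with $O(L\log(\alpha nL))$ calls to an $\alpha$-approximation algorithm for $CO$.*

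*Proof.* With $\ell$ as in Theorem 2, put

$$g_s(x)=s\ell+\sum_i\big(\bar c_i+s\ln\cosh(\hat c_i/s)\big)x_i,\qquad g^*=\inf_{s>0}\min_{x\in X}g_s(x).$$

For fixed $s$, minimizing $g_s$ is a deterministic problem. Since $\ell\ge\ln2$, we have $\|a\|_\infty\le E_\ell(a)\le\|a\|_1$. Hence one call with costs $\bar c+\hat c$ returns a value $Z$ with $g^*\le Z\le\alpha ng^*$. If $Z=0$ we are done.

Otherwise, solve the problem for $s_j=(1+1/L)^jZ/(\alpha nL\ell)$, $j=0,1,\dots$, up to the first value that is at least $2Z/\ell$. Take $x^\circ$ and $s$ with $g_s(x^\circ)\le(1+1/L)g^*$, so that $s\ell\le2Z$. Let $s'$ be the first grid value with $s'\ge s$. Because $s\ln\cosh(a_i/s)$ is non-increasing in $s$,

$$g_{s'}(x^\circ)\le g_s(x^\circ)+(s'-s)\ell\le(1+1/L)\,g_s(x^\circ).$$

The best pair $(x,s_j)$ found thus has $g_{s_j}(x)\le\alpha(1+1/L)^2g^*$. Return $x$ and $t=(1+10/\ell)g_{s_j}(x)$. Theorem 2 gives $f(x)\le t$ and $g^*\le(1+C_2/L)z^*$. Rounding the costs upwards with relative precision $1/L$ only affects $C_3$. □

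## 4. Sequence of deterministic problems

Fix a vector $h\ge0$ and write $\psi(v)=\Psi(h,v)$. The obstacle to solving (1) by deterministic problems is that $\psi$ need not be concave. The following number measures this:

$$\rho(\epsilon)=\sup\ \frac{\psi(v_2)}{\psi(v)+(1-\theta)\big(\psi(v_2)-\psi(v_1)\big)},\qquad v=(1-\theta)v_1+\theta v_2. \tag{5}$$

The supremum is over all $h$, all $0\le v_1\le v_2$ with $\psi(v_2)>0$, and all $\theta\in[0,1]$. Taking $\theta=1$ shows that $\rho(\epsilon)\ge1$.

We have $\psi(v_1)\le\psi(v)$, and (4) gives $\psi(v)\ge\sqrt\theta\,\psi(v_2)$. So the denominator in (5) is at least $(\theta^{3/2}+1-\theta)\psi(v_2)$. This expression is smallest at $\theta=4/9$, which gives

$$\rho(\epsilon)\le27/23. \tag{6}$$

We show that $\rho(\epsilon)$ is achievable, that it cannot be beaten, and how it depends on $\epsilon$.

### 4.1. The algorithm

Let $0<\delta\le\nu/10$ and take $\tau$ from Theorem 1. A *guess* consists of a set $H$ of at most $\tau^{-2}$ indices and a number $a^\circ\in\{0,\hat c_1,\dots,\hat c_n\}$. It defines $T=\{i\notin H:\hat c_i\le a^\circ\}$, the set $X'$ of solutions supported in $H\cup T$, the vector $h=(\hat c_i)_{i\in H}$, and

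$$\mu(x)=\sum_{i\in H}\bar c_i+\sum_{i\in T}\bar c_ix_i,\qquad v(x)=\sum_{i\in T}\hat c_i^2x_i,\qquad\tilde f(x)=\mu(x)+\Psi(h,v(x)).$$

The indices of $H$ are paid for whether or not they are used. We therefore never need to force a variable to 1.

**Lemma 3.** *Let $x^*$ be optimal for (1). For some guess, $x^*\in X'$ and, for every $\beta\ge1$, each $x\in X'$ with $\tilde f(x)\le\beta\tilde f(x^*)$ satisfies $f(x)\le\beta(1+30\delta/\nu)z^*$.*

*Proof.* Let $R^*=\|\hat c\circ x^*\|_2$, which is at most $z^*/\nu$ by (3). Take $H=\{i:x_i^*=1,\ \hat c_i>\tau R^*\}$. Let $a^\circ$ be the largest other deviation in $x^*$, or 0 if there is none. Put $\delta_1=5\delta/\nu\le1/2$. Theorem 1 gives $\tilde f(x^*)\le(1+\delta_1)z^*$.

For $x\in X'$, let $a=(h,(\hat c_ix_i)_{i\in T})$. Monotonicity gives $f(x)\le\mu(x)+Q(a)$. Apply Theorem 1 with $R=\max(R^*,\|a\|_2)\le(z^*+Q(a))/\nu$. We obtain

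$$(1-\delta_1)\big(\mu(x)+Q(a)\big)\le\tilde f(x)+\delta_1z^*.$$

The claim follows from $(1+2\delta_1)/(1-\delta_1)\le1+6\delta_1$. □

**Lemma 4.** *With the notation of (5), all $\mu_1,\mu_2\ge0$ satisfy*

$$\min_{j=1,2}\big(\mu_j+\psi(v_j)\big)\le\rho(\epsilon)\big((1-\theta)\mu_1+\theta\mu_2+\psi(v)\big).$$

*Proof.* Write $\psi_j=\psi(v_j)$ and $\rho=\rho(\epsilon)$. The case $\psi_2=0$ is trivial. Let $M$ be the minimum on the left and $B$ the bracket on the right. Put $\Delta=(1-\theta)\psi_1+\theta\psi_2-\psi(v)$. The denominator in (5) equals $\psi_2-\Delta$, so $\psi_2-\Delta\ge\psi_2/\rho$.

If $M\ge\psi_2$, then $\mu_j\ge M-\psi_j$ gives $B\ge M-\Delta\ge M/\rho$. If $M<\psi_2$, we use $\mu_1\ge M-\psi_1$ and $\mu_2\ge0$:

$$B\ge\big(\psi(v)-(1-\theta)\psi_1\big)+(1-\theta)M\ge\frac M{\psi_2}(\psi_2-\Delta)\ge\frac M\rho.$$

The middle step holds because the term in parentheses is non-negative and $M/\psi_2<1$. □

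**Theorem 4.** *For fixed $\epsilon\in(0,1/2)$ and $\rho'>\rho(\epsilon)$, ratio $\rho'$ is achieved for $CO^{\mathrm{VaR}}$ in polynomial time, given an exact solver for $CO$.*

*Proof.* Enumerate all guesses. For each, try $V=0$ and the polynomially many powers of $1+\delta$ that cover the possible positive values of $v(x)$. Solve

$$\min\{\mu(x):\ x\in\mathrm{conv}X',\ v(x)\le V\} \tag{7}$$

by Lagrangian relaxation, as in Handler and Zang (1980), discarding infeasible cases.

In detail, minimizing $\mu+\lambda v$ over $X'$ for $\lambda\ge0$ is one deterministic problem, in which the excluded variables receive a large cost. The optimal value is concave and piecewise affine in $\lambda$, with breakpoints of polynomial size. If the minimizer for $\lambda=0$ has $v(x)\le V$, it solves (7). Otherwise, polynomially many bisection steps find two minimizers for a common $\lambda$, on either side of $V$. In both cases we obtain $x^1,x^2\in X'$ such that a convex combination of them solves (7).

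Consider the guess of Lemma 3 and a value $V\in[v(x^*),(1+\delta)v(x^*)]$. Lemma 4 and (4) give

$$\min_j\tilde f(x^j)\le\rho(\epsilon)\big(\mu(x^*)+\Psi(h,V)\big)\le\rho(\epsilon)(1+\delta)\tilde f(x^*).$$

Evaluate all candidates by Corollary 1 and return the best one. By Lemma 3, the ratio is $\rho(\epsilon)(1+O(\delta/\nu))$, which is below $\rho'$ for small $\delta$. □

### 4.2. The lower bound

We hide a good solution behind two easy ones by means of a Reed–Solomon code. The use of list decoding to turn oracle bounds into $\mathcal{NP}$-hardness is due to Dobzinski and Vondrák (2012). We need the following result of Guruswami and Sudan (1999). Given a set $\Pi\subset\mathbb F_q^2$, one can list in time polynomial in $q$ all polynomials of degree at most $d$ whose graph contains more than $\sqrt{d|\Pi|}$ points of $\Pi$. In particular, the list has polynomial length.

**Theorem 5.** *Fix $\epsilon\in(0,1/2)$ and $1\le\rho'<\rho(\epsilon)$.*

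*(a) There is a problem $CO$, solvable in polynomial time for all rational costs, for which achieving ratio $\rho'$ for $CO^{\mathrm{VaR}}$ is $\mathcal{NP}$-hard.*

*(b) Suppose a randomized algorithm accesses $X$ only through an exact solver for $CO$ and achieves ratio $\rho'$ with probability at least $1/2$ on every instance. Then it needs $2^{\Omega(\sqrt n)}$ calls in the worst case, for infinitely many $n$.*

*Proof.* Choose $h,v_1,v_2,\theta$ for which the fraction in (5) exceeds $\rho'$. Then $v_1<v_2$ and $0<\theta<1$. By continuity we may take $h,v_1,v_2$ rational. Let $D=\psi(v_2)-\psi(v_1)$. Fix an integer $j$ so large that $j_1=\lfloor\theta j\rfloor$ and $j_2=j+1-j_1$ lie in $\{1,\dots,j-1\}$ and

$$\rho'\big(\psi(v)+Dj_2/j\big)<\psi(v_2). \tag{8}$$

*The instances.* Let $q$ be a large prime, $m=jq$ and $d=\lfloor q/(2(j+1)^3)\rfloor$. There are three groups of variables.

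- The mandatory variables belong to every solution and have $\bar c_i=0$. Their deviations are the entries of $h$ and $q$ further entries equal to $\sqrt{v_1/q}$.
- The variables of $Y=\{1,\dots,j_1\}\times\mathbb F_q^2$ have $\bar c_i=0$ and $\hat c_i^2=(v_2-v_1)/m$.
- The variables of a disjoint set $U=\{1,\dots,j_2\}\times\mathbb F_q^2$ have $\bar c_i=D/m$ and $\hat c_i=0$.

A solution is *plain* if it contains at least $m$ elements of $Y$ or at least $m$ elements of $U$. For a polynomial $p$ of degree at most $d$, let $A_p$ be the set of the $(j+1)q$ elements of $Y\cup U$ whose projection to $\mathbb F_q^2$ lies on the graph of $p$. Given a set $\mathcal F$ of such polynomials, $X_{\mathcal F}$ consists of the plain solutions and the solutions containing $A_p$ for some $p\in\mathcal F$.

Let $q\to\infty$. By Theorem 1 and monotonicity, every plain solution has $f\ge\psi(v_2)-o(1)$. The solution formed by $A_p$ and the mandatory variables has $f\le\psi(v)+Dj_2/j+o(1)$, since $j_1/j\le\theta$. By (8), if $\mathcal F\ne\emptyset$ and $q$ is large, *no plain solution is $\rho'$-approximate*. This remains true after replacing $D$ by a close rational and rounding the square roots to precision $n^{-2}$.

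*The deterministic problem.* For $|\Pi|\le2m$, let $\Lambda(\Pi)$ be the list of polynomials of degree at most $d$ with more than $q/(j+1)$ points in $\Pi$. Since $2md<q^2/(j+1)^2$, it can be computed in polynomial time.

The set $X_{\mathcal F}$ is closed under adding elements. We may therefore select all variables of negative cost, reset their costs to zero, and ignore the mandatory variables. Mark the $m$ cheapest elements of $Y$ and the $m$ cheapest elements of $U$. The cheaper of these two sets is a best plain solution. Call its cost $W$. Every unmarked element costs at least $W/m$.

If $A_p$ costs less than $W$, it has fewer than $m$ unmarked elements, and so more than $q$ marked ones. Each point of $\mathbb F_q^2$ is the projection of $j+1$ elements. Hence $p\in\Lambda(\Pi)$, where $\Pi$ is the projection of the marked elements. Thus $CO$ is solved by comparing the best plain solution with the sets $A_p$, $p\in\Lambda(\Pi)\cap\mathcal F$.

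*Proof of (a).* Given a Boolean formula with $N$ variables, choose a large prime $q=O(N)$ with $d\ge N$. Let $\mathcal F$ consist of the polynomials whose first $N$ coefficients form a satisfying 0/1 assignment. Membership in $\mathcal F$ is easy to test, so $CO$ is polynomially solvable. A $\rho'$-approximate solution is plain if and only if the formula is unsatisfiable.

*Proof of (b).* Let $\mathcal F=\{p\}$ with $p$ uniformly random, and let the solver break ties in favor of its best plain solution. Fix the random bits of the algorithm and run it on $X_\emptyset$ for at most $k$ calls. The run on $X_{\{p\}}$ is identical unless $p$ lies in one of $k$ lists.

If the output of this run is plain, it fails. Otherwise it has fewer than $2m$ elements in $Y\cup U$, and it is feasible only if $p$ lies in the list of their projection. The success probability is therefore at most $(k+1)q^{O(1)}/q^{d+1}$. Since $d=\Theta(q)$ and $n=\Theta(q^2)$, the claim follows. □

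### 4.3. The value of the threshold

Let $k\ge1$ be the integer with $2^{-k-1}\le\epsilon<2^{-k}$, and let $h$ consist of $k$ ones. Then $\Psi(h,0)=k$. Put $\chi(v)=\Psi(h,v)-k$. The next lemma shows that a little extra variance is almost free.

**Lemma 5.** *(a) For $0<u\le1/8$, we have $\chi(u/\ln(k+1))\le10\cdot2^{-1/(2u)}$.*

*(b) We have $\chi(v)\to\infty$ as $v\to\infty$. If $\epsilon\le1/4$, then $\chi(A/\ln(k+1))\ge1$ for an absolute constant $A\ge1$.*

*Proof.* (a) Let $\sigma^2=u/\ln(k+1)<1$ and $\xi=ke^{-1/(2\sigma^2)}$. Then $\xi\le2^{1-1/(2u)}\le1/8$. If $b\le h$ and exactly $i$ signs are negative, then $S_b\le k-i$. We use $\bar\Phi(z)\le1/2-z/5$ on $[0,1]$ and $\bar\Phi(z)\le e^{-z^2/2}/2$ for $z\ge0$. For $w\le\sigma^2$, they give

$$P(S_b+\sqrt w\,G>k+5\sigma\xi)\le2^{-k}\sum_{i=0}^k\binom ki\bar\Phi\Big(5\xi+\frac i\sigma\Big)\le2^{-k}\Big(\frac12-\xi+\frac{e^\xi-1}2\Big)\le\epsilon.$$

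Hence $\chi(\sigma^2)\le5\xi$.

(b) The first claim follows by taking $b=0$. For the second, keep only the sign vectors with at most one negative sign:

$$P(S_h+\sigma G\ge k+1)\ge2^{-k}(k+1)\,\bar\Phi(3/\sigma).$$

This exceeds $\epsilon$ as soon as $\bar\Phi(3/\sigma)\ge1/\max(3,k+1)$; note that $k=1$ forces $\epsilon=1/4$. With $\sigma^2=A/\ln(k+1)$, the condition holds for $A=9$ and all large $k$. Increasing $A$ covers the finitely many remaining values of $k$. □

**Theorem 6.** *For every $\epsilon\in(0,1/2)$ we have $1<\rho(\epsilon)\le27/23$, and $\rho(\epsilon)\to27/23$ as $\epsilon\to1/2$. There is an absolute constant $c_1>0$ such that*

$$1+\frac{c_1}{\ln(1/\epsilon)}\le\rho(\epsilon)\le1+\frac{C_3}{\ln(1/\epsilon)}\qquad\text{for all }\epsilon\le1/4.$$

*Proof.* The upper bounds follow from (6), and from Theorem 3 combined with Theorem 5(b).

For the lower bounds, use the above $h$ in (5), with $v_1=0$ and $\chi(v_2)\ge1$. By Lemma 5(a), $\chi(\theta v_2)\le\theta/2$ for all small $\theta>0$. The denominator in (5) is then at most $\psi(v_2)-\theta\chi(v_2)/2$. Hence

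$$\rho(\epsilon)\ge1+\frac{\theta\chi(v_2)}{2(k+\chi(v_2))}\ge1+\frac\theta{2(k+1)}.$$

For $\epsilon\le1/4$, take $v_2=A/\ln(k+1)$ and $\theta=u/A$, where $u\le1/8$ is an absolute constant with $10\cdot2^{-1/(2u)}\le u/(2A)$. Since $k<L/\ln2$, this gives the bound $1+c_1/L$.

Finally, let $\epsilon\to1/2$, define $z$ by $\bar\Phi(z)=\epsilon$, and take $h=(1)$. Fix $t>1$. For $b\le1$ and $w\le z^{-2}$,

$$P(br_1+\sqrt w\,G>t)\le\tfrac12\big(\bar\Phi(z(t-b))+\bar\Phi(z(t+b))\big)=\tfrac12-\frac{tz}{\sqrt{2\pi}}+O(z^3).$$

This is below $\epsilon$ for small $z$, so $\psi(z^{-2})\le t$. Also $\psi(0)=1$, and $\psi(v_2)\ge3/2$ for $v_2=9/(4z^2)$. With $v_1=0$ and $\theta=4/9$, the fraction in (5) is at least $(3/2)/(t+5/18)$. This tends to $27/23$ as $t\to1$. □

## 5. Bicriteria problems

Poss (2014) shows that general budget functions make (2) as hard as $CO$ with a cardinality constraint. We show that, for the true objective (1), the corresponding role is played by a knapsack constraint.

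A class of problems has a *bicriteria scheme* if, for every fixed $\delta>0$, the following task can be solved in polynomial time. The input consists of $X$, vectors $c,w\ge0$, and bounds $C,W$ such that some $x\in X$ has $c^Tx\le C$ and $w^Tx\le W$. The output is a solution with $c^Tx\le(1+\delta)C$ and $w^Tx\le(1+\delta)W$. This is the standard notion of approximability for two objectives (Papadimitriou and Yannakakis, 2000).

We call a class *closed* if one can, within the class and in polynomial time, duplicate variables and add variables that equal 1 in every solution. Paths and $s$-$t$ cuts form closed classes, through arcs in series and in parallel respectively.

**Theorem 7.** *(a) If a class has a bicriteria scheme, then $CO^{\mathrm{VaR}}$ has a polynomial-time approximation scheme on this class. This holds for every fixed $\epsilon<1/2$, and also when $\epsilon\le1/4$ is part of the input.*

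*(b) If a class is closed and $CO^{\mathrm{VaR}}$ has a polynomial-time approximation scheme on it for one fixed $\epsilon<1/2$, then the class has a bicriteria scheme.*

*Proof.* (a) First let $\epsilon$ be fixed. Enumerate the guesses of Section 4.1. For each, try as bounds on $\sum_{i\in T}\bar c_ix_i$ and on $v(x)$ the value zero and the relevant powers of $1+\delta$. Run the scheme on these two objectives, excluding the variables outside $H\cup T$ by a large weight. By (4), for the guess of Lemma 3 one of the runs returns $x\in X'$ with $\tilde f(x)\le(1+\delta)^2\tilde f(x^*)$. Lemma 3 and Corollary 1 give ratio $1+O(\delta/\nu)$.

Now let $\epsilon\le1/4$ be part of the input, so that $\nu\ge1/8$. If $L\le1/\delta$, the same algorithm is polynomial, because $\tau^{-2}=O(\delta^{-12})$. If $L>1/\delta$, use Theorem 3. The solver it needs, with $\alpha=(1+\delta)^2$, is obtained from the scheme by setting $w=0$ and trying the values of $C$ as above. The ratio is $1+O(\delta)$ in both cases.

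(b) Fix a rational $\beta\in(1,2]$ and let $M=8/(\beta-1)$. Take $k$ and $\chi$ from Section 4.3. There is a rational $v>0$ with $\chi(\beta v)>M\chi(v)$. Otherwise, starting from a rational $v_2$ with $\chi(v_2)\ge1$, we would have $\chi(\beta^{-i}v_2)\ge M^{-i}$ for all $i$, contradicting Lemma 5(a). Choose a rational $D\in[\chi(\beta v)/3,\ \chi(\beta v)/2]$. Then $\chi(v)\le3(\beta-1)D/8$.

Given $X,c,w,C,W$, assign to variable $i$ the nominal cost $Dc_i/C$ and the squared deviation $vw_i/W$, with $0/0=0$. If $c_i>C$ or $w_i>W$, assign instead the nominal cost $3D$ and no deviation. Replace each variable by $N$ copies that share these two quantities equally. Add $k$ mandatory variables with $\bar c_i=0$ and $\hat c_i=1$.

The new deviations are at most $\sqrt{v/N}$. In what follows, $o(1)$ refers to $N\to\infty$. By Theorem 1, it is uniform over all instances.

- The promised solution has $f\le k+D+3(\beta-1)D/8+o(1)$.
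- A solution with $c^Tx>\beta C$, or one using a variable of cost $3D$, has $f\ge k+\beta D$.
- Any other solution with $w^Tx>\beta W$ has $f\ge k+\chi(\beta v)-o(1)\ge k+\beta D-o(1)$. To see this, scale its small deviations down to total variance $\beta v$.

For a large constant $N$, the upper and lower bounds differ by a constant factor greater than 1. This persists after rounding the square roots finely enough. A sufficiently accurate solution of $CO^{\mathrm{VaR}}$ therefore has $c^Tx\le\beta C$ and $w^Tx\le\beta W$. □

Bicriteria schemes are known for shortest paths (Hassin, 1992) and spanning trees (Ravi and Goemans, 1996).

**Corollary 2.** *For the shortest path and minimum spanning tree problems with $\bar c\ge0$, problem $CO^{\mathrm{VaR}}$ has a polynomial-time approximation scheme for every fixed $\epsilon<1/2$, and also when $\epsilon\le1/4$ is part of the input.*

## 6. Conclusion

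For non-negative nominal costs and fixed $\epsilon<1/2$, a deterministic solver is enough to approach the worst-case Value-at-Risk within any factor above $\rho(\epsilon)$, and in general within no smaller factor. The unavoidable loss is at most $4/23$, about 17.4%, and it is of order $1/\ln(1/\epsilon)$ for small $\epsilon$. The set $\mathbf U^\ell$ attains this order, while no safe budget function of the cardinality has a bounded ratio. The remaining loss can be made arbitrarily small when the deterministic problem has a bicriteria scheme.

We have not computed $\rho(\epsilon)$ at specific levels such as $0.01$ or $0.05$. We also leave open whether the scheme of Corollary 2 can be made fully polynomial.

## References

Ahmadi-Javid, A., 2012. Entropic value-at-risk: A new coherent risk measure. Journal of Optimization Theory and Applications 155, 1105–1123.

Ben-Tal, A., El Ghaoui, L., Nemirovski, A., 2009. Robust Optimization. Princeton University Press.

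Bertsimas, D., den Hertog, D., Pauphilet, J., 2021. Probabilistic guarantees in robust optimization. SIAM Journal on Optimization 31, 2893–2920.

Bertsimas, D., Pachamanova, D., Sim, M., 2004. Robust linear optimization under general norms. Operations Research Letters 32, 510–516.

Bertsimas, D., Sim, M., 2003. Robust discrete optimization and network flows. Mathematical Programming 98, 49–71.

Bertsimas, D., Sim, M., 2004. The price of robustness. Operations Research 52, 35–53.

De, A., 2018. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In: Proc. SODA. arXiv:1712.00918.

Dobzinski, S., Vondrák, J., 2012. From query complexity to computational complexity. In: Proc. STOC.

Dzindzalieta, D., Juškevičius, T., Šileikis, M., 2012. Optimal probability inequalities for random walks related to problems in extremal combinatorics. SIAM Journal on Discrete Mathematics 26. arXiv:1111.6332.

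Guruswami, V., Sudan, M., 1999. Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Transactions on Information Theory 45, 1757–1767.

Handler, G. Y., Zang, I., 1980. A dual algorithm for the constrained shortest path problem. Networks 10, 293–309.

Hassin, R., 1992. Approximation schemes for the restricted shortest path problem. Mathematics of Operations Research 17, 36–42.

Keller, N., Klein, O., 2019. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. Discrete Analysis. arXiv:1710.07429.

Li, J., Deshpande, A., 2011. Maximizing expected utility for stochastic combinatorial optimization problems. In: Proc. FOCS. arXiv:1012.3189.

Li, J., Yuan, W., 2013. Stochastic combinatorial optimization via Poisson approximation. In: Proc. STOC. arXiv:1211.1149.

Montgomery-Smith, S. J., 1990. The distribution of Rademacher sums. Proceedings of the American Mathematical Society 109, 517–522.

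Nemirovski, A., Shapiro, A., 2006. Convex approximations of chance constrained programs. SIAM Journal on Optimization 17, 969–996.

Nikolova, E., 2010. Approximation algorithms for reliable stochastic combinatorial optimization. In: Proc. APPROX.

Papadimitriou, C. H., Yannakakis, M., 2000. On the approximability of trade-offs and optimal access of web sources. In: Proc. FOCS.

Poss, M., 2013. Robust combinatorial optimization with variable budgeted uncertainty. 4OR 11, 75–92.

Poss, M., 2014. Robust combinatorial optimization with variable cost uncertainty. European Journal of Operational Research 237, 836–845. Preprint title: Robust combinatorial optimization with cost uncertainty.

Ravi, R., Goemans, M. X., 1996. The constrained minimum spanning tree problem. In: Proc. SWAT.

Servedio, R. A., 2007. Every linear threshold function has a low-weight approximator. Computational Complexity 16, 180–209.

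Talagrand, M., 1995. The missing factor in Hoeffding's inequalities. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 31, 689–702.

Zaitsev, A. Yu., 1987. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. Probability Theory and Related Fields 74, 535–566.

Zaitsev, A. Yu., 2002. Estimates for the strong approximation in multidimensional central limit theorem. In: Proc. ICM. arXiv:math/0304373.

## Appendix A. Proof of Theorem 1

We use the following theorem of Zaitsev (1987); see also Zaitsev (2002, inequality (3.3)). Let $N$ be a sum of independent centered variables bounded by $\tau$ in absolute value. Then $N$ can be coupled with a centered Gaussian $Z$ of the same variance so that, for an absolute constant $C_Z$,

$$P(|N-Z|>\delta)\le C_Z\exp\big(-\delta/(C_Z\tau)\big). \tag{A.1}$$

The first lemma is a variant of the suffix-exchange argument of Keller and Klein (2019, Lemma 1.13).

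**Lemma 6.** *Let $\delta\in(0,1)$ and $N=S_g$, with $\|g\|_2\le1$ and $\|g\|_\infty\le\delta$. Write $F(z)=P(N\ge z)$.*

*(a) For $y\ge0$, we have $P(y-\delta\le N\le y+2\delta)\ge\delta F(y)/8$.*

*(b) Suppose $F(z)>0$ and $F(z+\delta)\le\omega F(z)$, with $\omega\le1/2$. Then $F(y)\le2\omega F(y-3\delta)$ for all $y\ge z+2\delta$.*

*Proof.* Let $I,J\subset\mathbb R$ and $0\le s\le\inf I-\sup J$. We first show that

$$P(N\in I)\,P(N\in J)\le P\big(N\in I-[s,s+2\delta]\big)\,P\big(N\in J+[s,s+2\delta]\big). \tag{A.2}$$

Take an independent copy $N'$ and follow the difference between the partial sums of $N$ and $N'$. At the first index where this difference is at least $s$, if there is one, exchange all later signs between the two copies. This map is an involution on the sign vectors, so it preserves probabilities. If $N\in I$ and $N'\in J$, the index exists and the difference there is some $D\in[s,s+2\delta]$. The two sums become $N'+D$ and $N-D$. This proves (A.2).

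(a) Chebyshev's inequality and symmetry give $P(-2\le N\le0)\ge3/8$. Hence some interval $J=[z-\delta,z]$ with $z\le0$ has probability at least $\delta/8$. Apply (A.2) with $I=[y,\infty)$ and $s=y-z$.

(b) Apply (A.2) with $I=[y,\infty)$, $J=[z,z+\delta)$ and $s=\delta$. The left side is at least $F(y)F(z)/2$. The right side is at most $F(y-3\delta)\,\omega F(z)$. □

The next lemma is the step that removes the error in the probability. Put $\kappa=\epsilon\,2^{-9/\delta^4}$.

**Lemma 7.** *Let $\delta\in(0,1)$, $b\ge0$, $\|b\|_2\le1$, $t\ge2\delta$ and $P(S_b>t)>\epsilon$. At least one of the following holds.*

*(i) Some $b'$ with $0\le b'\le b$, supported on $B=\{i:b_i>\delta\}$, has $P(S_{b'}\ge t-4\delta)>\epsilon$.*

*(ii) $P(S_b\ge t-3\delta)\ge\epsilon+\kappa$.*

*Proof.* Write $S_b=H+N$, where $H$ collects the terms in $B$, and let $F(z)=P(N\ge z)$. We have $K:=|B|\le\delta^{-2}$ and $|H|\le1/\delta$. Each value of $H$ has probability at least $2^{-K}$.

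Put $t_1=t-2\delta\ge0$. Let $u$ be the largest value of $H$ with $u\le t_1$, and let $y=t_1-u$. Set $\kappa_0=\epsilon\,2^{-4/\delta^4}$, so that $\kappa_0\le\min(\epsilon,2^{-K})$.

Suppose first that $F(y)\ge\kappa_0$. By Lemma 6(a), applied on the event $H=u$,

$$P(t-3\delta\le S_b\le t)\ge2^{-K}\delta\kappa_0/8\ge\kappa.$$

Adding $P(S_b>t)$ gives (ii).

Suppose now that $F(y)<\kappa_0$. Then $H$ takes a value above $t_1$, since otherwise $P(S_b>t_1)\le F(y)<\epsilon$. Let $u'$ be the smallest such value and let $y'=u'-t_1$. When $H\le u$, exceeding $t_1$ requires $N>y$. When $H=u'$, it fails if $N\le-y'$. By the symmetry of $N$,

$$\epsilon<P(S_b>t_1)\le P(H\ge u')+F(y)-2^{-K}F(y'). \tag{A.3}$$

We prove (i) in two cases.

*Case 1: $y\le y'+3\delta$.* The midpoint $\bar u=(u+u')/2$ is then at least $t-4\delta$. Choose a sign vector on $B$ for which $H=u$. Since $u<u'$, it has a negative sign, say at index $i$. Reversing this sign gives a larger value of $H$, so $2b_i\ge u'-u$.

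Let $b'$ be the restriction of $b$ to $B$, with $b_i$ decreased by $(u'-u)/2$. Every sign vector with $H\ge u'$ has $S_{b'}\ge\bar u$. The chosen sign vector now has $S_{b'}=\bar u$. Hence

$$P(S_{b'}\ge\bar u)\ge P(H\ge u')+2^{-K},$$

which exceeds $\epsilon$ by (A.3), because $F(y)<2^{-K}$.

*Case 2: $y>y'+3\delta$.* We claim that $F(y)\le2^{-K}F(y-3\delta)$. Suppose not, and let $\omega=2^{-K-1}$. Then $F(y)>0$, and Lemma 6(b) shows that $F(z+\delta)>\omega F(z)$ for all $z\le y-2\delta$. Let $j=\lceil y/\delta\rceil\ge4$, so that $F(y-j\delta)\ge1/2$. Then

$$F(y)>\omega F(y-3\delta)\ge\omega^{j-2}F(y-j\delta)\ge\omega^{j-1}\ge\omega^{y/\delta}.$$

Since $y\le u'-u\le2/\delta$ and $K+1\le2/\delta^2$, this gives $F(y)>2^{-4/\delta^4}>\kappa_0$, a contradiction.

The claim implies $F(y)\le2^{-K}F(y')$. By (A.3), $P(H\ge u')>\epsilon$. So (i) holds with $b'$ equal to the restriction of $b$ to $B$. □

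*Proof of Theorem 1.* By homogeneity, assume $R=1$. Put $v=\|g\|_2^2$. Since $L>\ln2$, we can choose the absolute constant $c_0$ so that $\tau\le\delta$ and the right side of (A.1) is at most $\kappa/3$.

Let $2\delta\le t<Q(h,g)$. There is $b=(b^h,b^g)\le(h,g)$ with $P(S_b>t)>\epsilon$. Apply Lemma 7. In case (i), $b'$ is supported on the coordinates of $h$, so $\Psi(h,v)\ge t-4\delta$. In case (ii), use (A.1) to replace $S_{b^g}$ by a Gaussian of variance $\|b^g\|_2^2\le v$. The new sum is at least $t-4\delta$ with probability at least $\epsilon+2\kappa/3$. So again $\Psi(h,v)\ge t-4\delta$. As $\Psi\ge0$, this proves $Q(h,g)\le\Psi(h,v)+4\delta$.

Conversely, let $2\delta\le t<\Psi(h,v)$. Choose $b\le h$ and $w\le v$ with $P(S_b+\sqrt w\,G>t)>\epsilon$. By the central limit theorem, there is a vector $g'$ of equal entries with $\|g'\|_2^2=w$, $\|g'\|_\infty\le\tau$ and $P(S_{(b,g')}>t)>\epsilon$. Apply Lemma 7 to $(b,g')$. In case (i), $Q(h,g)\ge t-4\delta$.

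In case (ii), let $g''=\sqrt{w/v}\,g\le g$, with $g''=0$ if $v=0$. Use (A.1) twice, replacing $S_{g'}$ by $\sqrt w\,G$ and then by $S_{g''}$. We obtain $P(S_{(b,g'')}\ge t-5\delta)\ge\epsilon+\kappa/3$, and so $Q(h,g)\ge t-5\delta$. As $Q\ge0$, this proves $\Psi(h,v)\le Q(h,g)+5\delta$. □

## Appendix B. Proof of Lemma 2

The proof follows the classical method of exponential tilting. The point is to control the tilted variance and third moments uniformly in $b$.

Discard the zero entries of $b$ and let $n$ be the number of remaining ones. If $\ell\ge n\ln2$, then $E_\ell(b)=\|b\|_1$. Both claims hold in this case, because $S_b\le\|b\|_1$ with equality with probability $2^{-n}\ge e^{-\ell}$.

Assume now that $\ell<n\ln2$. Let $\varphi(z)=z\tanh z-\ln\cosh z$. Since $\varphi'(z)=z\operatorname{sech}^2z$, this function increases from 0 to $\ln2$ and satisfies

$$\tfrac12z^2\operatorname{sech}^2z\le\varphi(z)\le\tfrac12z^2. \tag{B.1}$$

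The infimum defining $E_\ell(b)$ is attained where $\sum_i\varphi(b_i/s)=\ell$. Rescale $b$ so that this happens at $s=1$. Then

$$\mu:=E_\ell(b)=\ell+\sum_i\ln\cosh b_i=\sum_ib_i\tanh b_i,\qquad m:=\mu/\ell\ge1.$$

Let $\tilde P$ have density proportional to $e^{S_b}$ with respect to $P$, and let $Y=S_b-\mu$. Under $\tilde P$, the signs are independent and $Y$ is centered. Moreover,

$$dP/d\tilde P=e^{-\ell-Y}. \tag{B.2}$$

Define

$$\sigma^2=\sum_ib_i^2\operatorname{sech}^2b_i,\qquad\beta=\frac2{\sigma^2}\sum_ib_i^3\operatorname{sech}^2b_i.$$

Here $\sigma^2$ is the variance of $Y$ under $\tilde P$. The $i$-th centered summand is bounded by $2b_i$, so the Berry–Esseen error is at most $\beta/\sigma$. We claim that

$$\ell e^{-8m}\le\sigma^2\le2\ell,\qquad\beta\le20m,\qquad\beta\le9(1+\ln\ell)\ \text{ if }\sigma\ge1. \tag{B.3}$$

The bound $\sigma^2\le2\ell$ follows from (B.1). Each entry above $4m$ contributes more than $3m$ to $\mu$, so there are at most $\ell/3$ such entries. They contribute less than $\ell/2$ to $\sum_i\varphi(b_i)=\ell$. By (B.1), the squares of the other entries sum to at least $\ell$. Since $\operatorname{sech}^2z\ge e^{-2z}$, the lower bound on $\sigma^2$ follows.

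Next, $z^3\operatorname{sech}^2z\le6e^{-z}$ for all $z\ge0$. The entries above $8m$ therefore contribute at most $2\ell e^{-8m}\le2\sigma^2$ to $\sum_ib_i^3\operatorname{sech}^2b_i$. The others contribute at most $8m\sigma^2$. Hence $\beta\le20m$.

Finally, $\varphi(4)>1/2$, so at most $2\ell$ entries exceed $4+\ln\ell$. They contribute at most $12e^{-4}<1/2$ to the same sum. Thus $\beta\sigma^2\le2(4+\ln\ell)\sigma^2+1$, which completes the proof of (B.3).

*The upper bound.* By the Berry–Esseen inequality and (B.3), every interval $(y,y+1]$ contains $Y$ with $\tilde P$-probability at most

$$(0.4+2\beta)/\sigma\le41me^{4m}/\sqrt\ell.$$

Summing (B.2) over the unit intervals beyond $10m$ gives

$$P(Y>10m)\le\frac{e^{-\ell}}{\sqrt\ell}\cdot\frac{41me^{-6m}}{1-e^{-1}}\le\frac{e^{-\ell}}{2\sqrt\ell}.$$

This is the first claim, since $\mu+10m=(1+10/\ell)\mu$.

*The lower bound.* Let $C_1=3\cdot10^5$ and $s=C_1m$. We must show that $P(Y\ge-s)\ge e^{-\ell}/(4\sqrt\ell)$. Put $\beta'=\max(1,\beta)\le20m$.

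Suppose that $\sigma\ge20\beta'$. The standard Gaussian density exceeds $0.24$ on $[-1,0]$, so

$$\tilde P(-20\beta'<Y\le0)\ge(4.8\beta'-2\beta)/\sigma\ge2.8/\sigma\ge1/\sqrt\ell.$$

On this event $e^{-Y}\ge1$ and $Y\ge-s$. The claim follows from (B.2).

Suppose instead that $\sigma<20\beta'$. By (B.3), $\sigma\le400m$ and $\sigma\le180(1+\ln\ell)$. Hence $\sigma^2/s\le(1+\ln\ell)/4$. Chebyshev's inequality gives $\tilde P(Y\ge-s)\ge1/2$. Since $Y$ is centered,

$$\tilde E[Y;\,Y\ge-s]=\tilde E[-Y;\,Y<-s]\le\sigma^2/s.$$

Therefore $\tilde E[Y\mid Y\ge-s]\le(1+\ln\ell)/2$. By (B.2) and Jensen's inequality,

$$P(Y\ge-s)\ge\tfrac12\,e^{-\ell}\,e^{-(1+\ln\ell)/2}\ge\frac{e^{-\ell}}{4\sqrt\ell}.\qquad\square$$
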